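# The Bandwagon Effect: When Selection Bias Restores Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Selection bias and the bandwagon effect are usually regarded as separate obstacles to estimating user preferences. We show that the former can undo the damage of the latter. In the model of Knyazev and Oosterhuis, the $n$'th binary rating follows the true preference with weight $\lambda_n$ and the running average otherwise. We assume that these weights are known, positive and non-increasing, and let a negative opinion be $\theta\in(0,1]$ times as likely to be posted as a positive one.

For known $\theta$, we prove that a consistent estimator exists if and only if $\sum_n\lambda_n^2n^{1-\theta}=\infty$, and we determine the optimal rate. If $\sum_n\lambda_n^2<\infty$, unbiased ratings thus admit no consistent estimator. For such weights, the same threshold holds even when $\theta$ is unknown. Two effects that each make learning impossible can therefore make it possible together. Finally, we bound what selection can achieve: over all selection rules, including history-dependent ones, the best worst-case mean squared error is within universal constants of $1/\max_{i\le n}i\lambda_i$.

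## 1 Introduction

Ratings misrepresent user preferences in at least two ways. Under *positivity bias*, satisfied users are more likely to leave a rating than dissatisfied users [10]. Under the *bandwagon effect*, users move their opinion towards the displayed average. Knyazev and Oosterhuis [9] argued that the second is a problem of consistency rather than of bias. In their model the sample mean is always unbiased, but it can only be consistent if $\sum_n\lambda_n^2=\infty$. They also proposed estimators that correct for known weights $\lambda_n$.

In this work, we ask how far such corrections can go. With known weights and unbiased ratings, we find that their condition is the exact limit for all estimators. One would expect additional selection bias to make matters worse, particularly if its strength is unknown. Without a bandwagon effect, an unknown bias already makes the true preference unidentifiable.

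Our main example shows the opposite. Compare no bandwagon effect with the known weights
$$\lambda_n=\frac{1}{\sqrt n\,(1+\ln n)}.\tag{1}$$

| Does a consistent estimator exist? | No selection bias | Constant bias of unknown size and direction |
|---|---|---|
| No bandwagon effect | Yes | No |
| Bandwagon effect (1) | **No** | **Yes** |

Under (1), a single estimator recovers the true preference under every nonzero constant bias, however small. The unbiased case is the only one in which learning is impossible.

We derive this example from an exact threshold for general weights, and complement it with a lower bound that covers all selection rules. For instance, no rule permits consistent estimation when $\lambda_n=1/n$, an example for which [9] showed that the sample mean fails.

## 2 Related Work

### 2.1 Selection Bias

The standard remedy for selection bias is inverse propensity scoring (IPS) [12], often with self-normalization [13]. It requires known or separately estimated propensities. Our first estimator combines IPS with the affine estimator of [9]. Our second estimator needs no propensities.

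### 2.2 Estimation under Herding

The model of [9] simplifies that of Xie and Zhong [16]. Xie et al. [17] give convergence rates for weighted averages when $\inf_n\lambda_n>0$. Kontalexi et al. [8] study continuous responses with a constant probability of copying, and propose leaving recognizable copies out of the displayed signal. With binary ratings, copies cannot be recognized. That degraded observations can help is also a theme in Bayesian social learning [1].

The closest dynamics are those of Tang et al. [14], whose single-agent urn is essentially our process with $\lambda_n=0$. They consistently estimate a bias parameter, our $\theta$, even as opinions approach unanimity. Their model has no counterpart of a true preference that enters with vanishing weight, and unanimity slows their estimator down. In our setting, unanimity is what makes estimation possible.

Near unanimity, dissenting ratings resemble a branching process with immigration. For such processes, Wei and Winnicki [15] showed that a constant immigration mean cannot be estimated consistently in the supercritical case. Rahimov [11] estimates the offspring mean under known time-varying immigration. To our knowledge, the thresholds below for $\theta\ne1$ and the bound over selection rules are new.

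## 3 Background

### 3.1 Preliminaries

An item has a true preference $p\in(0,1)$. An estimator sees its posted ratings $r_1,\dots,r_n\in\{0,1\}$ in order, and $\bar p_n$ denotes their mean. The estimator is *consistent at* a parameter value if it converges in probability to $p$ under that value. It is *consistent* if this holds at all values under consideration.

Throughout, the weights are known and satisfy $1=\lambda_1\ge\lambda_2\ge\dots>0$. For random sequences, $O$, $o$, $\sim$ and $\asymp$ hold almost surely, with constants that may depend on the path. The symbols $O_P$ and $o_P$ denote order in probability.

### 3.2 A Joint Model of Selection and the Bandwagon Effect

As in [9], a user who sees $n-1$ ratings forms a positive opinion with probability $\lambda_np+(1-\lambda_n)\bar p_{n-1}$. It is convenient to count negative ratings. Let $d=1-p$, $z_n=1-r_n$, $N_n=\sum_{i\le n}z_i$ and $y_n=N_n/n$, with $y_0=0$. Define
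$$b_n=(1-\lambda_n)y_{n-1},\qquad s_n=\lambda_n+b_n,\qquad v_n=d\lambda_n+b_n,$$
so that $v_n$ is the probability of a negative opinion. We write $\Lambda_n,B_n,S_n$ for the partial sums of $\lambda_i,b_i,s_i$.

Positive opinions are posted with probability $\rho_1>0$ and negative ones with probability $\rho_0>0$. Users who do not post leave no trace. With $\theta=\rho_0/\rho_1$, the next posted rating satisfies
$$h_n:=P(z_n=1\mid r_1,\dots,r_{n-1})=\psi(v_n),\qquad \psi(v)=\frac{\theta v}{1-v+\theta v}.\tag{2}$$
In other words, selection multiplies the odds of a negative rating by $\theta$. The case $\theta=1$ is the model of [9]. Exchanging the two rating values maps $(p,\theta)$ to $(1-p,1/\theta)$, so we take $\theta\le1$ unless stated otherwise.

## 4 Theoretical Analysis: Bias and Consistency

First, suppose that $\theta$ is known. Theorem A.4 proves:
$$\text{a consistent estimator exists}\iff\sum_{n=1}^\infty\lambda_n^2\,n^{1-\theta}=\infty.\tag{3}$$
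At $\theta=1$, sufficiency follows from [9, Theorem A.14] with weights $\lambda_i^2$. Necessity extends their condition from the sample mean to all estimators. Every $\theta<1$ relaxes this condition by a polynomial factor.

The reason is that the $n$'th rating carries information of order $\lambda_n^2/(v_n(1-v_n))$ about $p$. The denominator is mostly noise from users who copy. Without bias, and with $\sum_n\lambda_n=\infty$, this noise stays of constant order. With bias and vanishing weights, the displayed average tends to one. Almost all copies are then positive, and independent dissent stands out. Discarded opinions can thus increase the information in the log, because later users never see them.

To quantify the gain, define
$$A_n=\sum_{i\le n}\lambda_ii^{-\theta},\qquad \mu_n=\min(1,n^{\theta-1}A_n),\qquad J_n=\sum_{i\le n}\frac{\lambda_i^2}{\mu_i}.$$
When the series in (3) diverges, Theorem A.4 shows that error $O_P(J_n^{-1/2})$ is attainable at every $p$. A smaller order is attainable only on a null set of values of $p$. For $\lambda_n=n^{\beta-1}$ with $0<\beta<1$, this gives:

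| Known bias $\theta\le1$ | Optimal order of the error |
|---|---|
| $\theta<\beta$ | $n^{-\beta/2}$ |
| $\theta=\beta$ | $n^{-\beta/2}\sqrt{\ln n}$ |
| $\beta<\theta<2\beta$ | $n^{-(\beta-\theta/2)}$ |
| $\theta=2\beta$ | $1/\sqrt{\ln n}$ |
| $\theta>2\beta$ | no consistent estimator |

Next, we ask whether other forms of selection could do better. A *selection rule* replaces $\theta$ in (2) by a known function $\theta_n(r_1,\dots,r_{n-1})\in[0,\infty)$. With $L_n=\max_{i\le n}i\lambda_i$, Theorem A.9 proves for every $n$:
$$\frac1{160\,L_n}\le\inf_{\text{rule}}\ \inf_{\hat p_n}\ \sup_p\ \mathbb E\big[(\hat p_n-p)^2\big]\le\frac4{L_n}.\tag{4}$$
Moreover, some rule permits consistent estimation exactly when $n\lambda_n$ is unbounded. For the weights in the table $L_n=n^\beta$, so a constant bias $\theta<\beta$ already attains error $O_P(L_n^{-1/2})$.

## 5 Estimation under Both Effects

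### 5.1 Known Selection Bias

Our estimators are built on the residual
$$\xi_i=z_i(1-v_i)-\theta r_iv_i.$$
By (2), it has conditional mean zero and conditional variance $\theta v_i(1-v_i)\le s_i$. The optimal rate is attained by a reweighted version of the affine estimator of [9]:
$$\hat p_n=\frac{\sum_{i\le n}\omega_i\hat r_i}{\sum_{i\le n}\omega_i},\qquad \hat r_i=\frac{r_i-(1-\lambda_i)\bar p_{i-1}}{\lambda_i},\qquad \omega_i=(\theta r_i+z_i)\frac{\lambda_i^2}{s_i}.\tag{5}$$
The first factor of $\omega_i$ is the IPS weight. The second favors ratings given while the display was nearly unanimous.

### 5.2 Unknown Selection Bias

When $\theta$ is unknown, we test each candidate $\vartheta=(\theta,d)\in(0,1)^2$ with two sums of its residuals $\xi_i(\vartheta)$. The first sum confines the surviving candidates to a line in the coordinates $(\theta,\theta d)$. The second separates the points on that line. Let
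$$\beta=\limsup_n\frac{\ln\Lambda_n}{\ln n},\qquad \kappa=\kappa(\vartheta)=\frac{\max(\beta-\theta,0)}{\theta d},$$
$$g_i=\frac{\lambda_i-\kappa b_i}{s_i},\qquad Q_n=\sum_{i\le n}g_i^2s_i.$$
Note that $S_n,Q_n\ge1$ and $|g_i|\le\max(1,\kappa)$. Define
$$D_n(\vartheta)=\max_{k\le n}\ \max\left(\frac{|\sum_{i\le k}\xi_i(\vartheta)|}{S_k^{2/3}},\ \frac{|\sum_{i\le k}g_i\xi_i(\vartheta)|}{Q_k^{2/3}}\right),$$
$$(\hat\theta_n,\hat d_n)\in\arg\min_{\vartheta}\ \Big(D_n(\vartheta)+\frac1{\theta(1-\theta)d(1-d)}\Big).\tag{6}$$
If $\bar p_n\ge1/2$, the estimate is $1-\hat d_n$. Otherwise, we apply (6) to the exchanged ratings and return $\hat d_n$.

Suppose that $\sum_n\lambda_n^2<\infty$, which is exactly when unbiased ratings fail. Theorem A.6 proves that this estimator is consistent wherever the series in (3) diverges. For these weights, not knowing the bias therefore does not move the threshold.

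It can, however, affect efficiency. For $\lambda_n=n^{\beta-1}$ with $0<\beta<1/2$, Proposition A.8 shows that the known-bias rate remains attainable when $\beta<\theta<2\beta$. In contrast, when $\theta<\beta/2$, no estimator improves on $1/\sqrt{\ln n}$ outside a null set of parameters.

## 6 Discussion

Our results support the distinction between bias and consistency drawn in [9], and show that the two goals can conflict. When $\sum_n\lambda_n^2<\infty$, consistent estimation under any positive selection rule requires the displayed average to come arbitrarily close to $0$ or $1$ infinitely often (Corollary A.10). An accurate display is then incompatible with an informative log.

This is not a recommendation to suppress ratings. The gain comes with a misleading display, and it relies on exactly known weights. Moreover, when $\inf_n\lambda_n>0$, as in the simulations of [9], we have $J_n\asymp n$ for every $\theta$, so bias does not improve the rate.

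## 7 Conclusion

For known bandwagon weights, we determined when the true preference can be learned under a known constant selection bias, and at what rate. Where unbiased ratings fail, the threshold is unchanged if the bias is unknown. No selection rule gives a worst-case squared error of smaller order than $1/\max_{i\le n}i\lambda_i$. Future work could complete the rates for unknown bias and study misestimated weights.

## A Appendix

We use the elementary bounds
$$\max(\lambda_n,y_{n-1})\le s_n\le1,\qquad ds_n\le v_n\le s_n,\qquad v_n(1-v_n)\ge pd\lambda_n,$$
and, for $\theta\le1$, $\theta v\le\psi(v)\le\min(v,\theta v+v^2)$ and $\psi'\le1/\theta$.

We also use two standard facts about a square-integrable martingale $M_n$ with $M_0=0$ and predictable quadratic variation $\langle M\rangle_n$.

* **(M1)** Almost surely, $M_n=O\big((1+\langle M\rangle_n)^{2/3}\big)$ [3, Section 4.5].
* **(M2)** If $\langle M\rangle_n=O(c_n)$ for deterministic $c_n>0$, then $M_n=O_P(\sqrt{c_n})$. This follows by stopping and Chebyshev's inequality.

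For two laws $P,P'$ with conditional probabilities $h_i,h_i'\in(0,1)$, let $\Delta_i$ be the difference of their log-odds, and set
$$\chi_i=\frac{(h_i-h_i')^2}{h_i'(1-h_i')}=4h_i(1-h_i)\sinh^2(\Delta_i/2).\tag{7}$$
Our first lemma is a simple form of the absolute continuity criterion of [6]. The second uses the classical argument that superefficiency is confined to null sets [2, 7].

**Lemma A.1 (Change of measure).** *Let $n\le\infty$ and $E_n=\{\sum_{i\le n}\chi_i\le K\}$. Every event $\Gamma$ determined by the first $n$ ratings satisfies $P(\Gamma\cap E_n)^2\le e^KP'(\Gamma)$.*

*Proof.* Let $Z_n$ be the likelihood ratio of $P$ to $P'$. Under $P'$, the process $Z_n^2/\prod_{i\le n}(1+\chi_i)$ is a martingale with mean one. Hence $\mathbb E'[Z_n^2\mathbf 1_{E_n}]\le e^K$, and Cauchy–Schwarz gives the claim for finite $n$. For $n=\infty$, approximate $\Gamma$ under $P+P'$ by events that depend on finitely many ratings. ∎

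**Lemma A.2 (Lower bounds).**

*(a) If an estimator is consistent under two laws $P,P'$ with different true preferences, then $\sum_i\chi_i=\infty$ almost surely under $P$.*

*(b) Let $\vartheta$ range over a bounded open set, let $\epsilon_n\to0$, and let $T_n$ be affine maps converging to the identity. Suppose that for each $\vartheta$ we have $|p(T_n\vartheta)-p(\vartheta)|\asymp\epsilon_n$, and that $\sum_{i\le n}\chi_i=O_P(1)$ for $P=P_\vartheta$ and $P'=P_{T_n\vartheta}$. Then any estimator has error $o_P(\epsilon_n)$ only on a Lebesgue null set.*

*Proof.* Let $\Gamma_n$ be the event that the estimate is closer to the preference of $P$ than to that of $P'$.

(a) We have $P(\Gamma_n)\to1$ and $P'(\Gamma_n)\to0$. By Lemma A.1, $P(E_\infty)=0$ for every $K$.

(b) Let $f_n(\vartheta)=\mathbb E_\vartheta[\min(1,|\hat p_n-p|/\epsilon_n)]$, extended by $1$ outside the parameter set, and let $W=\{f_n\to0\}$. The measure of $T_nW\setminus W$ tends to zero, so a change of variables gives $\int_Wf_n\circ T_n\to0$. If $W$ has positive measure, then some $\vartheta\in W$ has $f_n(T_n\vartheta)\to0$ along a subsequence. Along it, $P(\Gamma_n)\to1$ and $P'(\Gamma_n)\to0$. This contradicts Lemma A.1 for large $K$. ∎

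**Lemma A.3 (Order of dissent).** *If $\sum_n\lambda_n=\infty$, then $v_n(1-v_n)\asymp s_n\asymp\mu_n$. If also $\theta<1$ and $\lambda_n\to0$, then $y_n\to0$ and $y_n\asymp\mu_n$.*

*Proof.* Monotonicity of the weights gives $\mu_n\ge\lambda_n$. If $\inf_n\lambda_n>0$, all three quantities are thus of order one.

In general, $H_n=\sum_{i\le n}h_i$ and $G_n=n-H_n$ diverge, since $h_i\ge\theta d\lambda_i$ and $1-h_i\ge p\lambda_i$. By (M1),
$$N_n=H_n+O(H_n^{2/3}),\qquad n-N_n=G_n+O(G_n^{2/3}).$$
Set $x_n=H_n/n$, so that $n(x_n-x_{n-1})=h_n-x_{n-1}$.

*Case $\theta=1$.* Here $\mu_n=1$ and $h_n=v_n\ge\min(d,y_{n-1})$. Hence $\nu_n=\min(d,x_n)$ satisfies $\nu_n\ge(1-e_n/n)\nu_{n-1}$ with $0\le e_n=O(H_{n-1}^{-1/3})$. Since $e_n\to0$, we get $\nu_n\ge n^{-o(1)}$. This in turn gives $e_n=O(n^{-1/4})$, and so $\inf_n\nu_n>0$. Thus $v_n$ stays away from $0$ and, by symmetry, from $1$.

*Case $\theta<1$ and $\lambda_n\to0$.* Let $R_n=H_n/G_n$, and fix $\epsilon>0$ and $\tau\in(\theta,1)$. For large $n$ with $R_{n-1}\ge\epsilon$,
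$$\frac{h_n}{1-h_n}\le\frac{\theta(\lambda_n+y_{n-1})}{(1-\lambda_n)(1-y_{n-1})}\le\tau R_{n-1},$$
and therefore
$$R_n-R_{n-1}=\frac{h_n-R_{n-1}(1-h_n)}{G_n}\le-(1-\tau)\epsilon\,\frac{1-h_n}{G_n}.$$
The series $\sum_n(1-h_n)/G_n$ diverges because $G_n$ does. Moreover, $R_n-R_{n-1}\le1/G_n\to0$ always holds. Hence $\limsup R_n\le\epsilon$, which proves $x_n,y_n\to0$.

Now $h_n\ge(\theta-o(1))H_{n-1}/n$, so eventually $H_n\ge n^{\theta/2}$. Writing $x=x_{n-1}$, we obtain $y_{n-1}=x(1+O(n^{-\theta/6}))$. The bounds on $\psi$ then give, for large $n$,
$$n(x_n-x)=-(1-\theta)x+(\theta d+o(1))\lambda_n+O(xn^{-\theta/6})+e_n',\qquad 0\le e_n'\le3x^2.$$
Dropping $e_n'$ and solving the linear recursion yields $x_n\ge c\,n^{\theta-1}A_n$ for some $c>0$.

For the upper bound, let $f_n=x_n+Cx_n^2$ with $C=4/(1-\theta)$. Then $f_n-f_{n-1}=(1+2Cx)(x_n-x)+C(x_n-x)^2$, where $x_n-x=O((x+\lambda_n)/n)$. Also,
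$$-(1+2Cx)(1-\theta)x=-(1-\theta)f_{n-1}-4x^2.$$
The term $-4x^2$ eventually absorbs $(1+2Cx)e_n'$, so
$$n(f_n-f_{n-1})\le-(1-\theta)f_{n-1}+O(f_{n-1}n^{-\theta/6})+O(\lambda_n).$$
Hence $x_n\le f_n=O(n^{\theta-1}A_n)$. As $n^{\theta-1}A_n\le1/(1-\theta)$, we conclude that $y_n\asymp\mu_n$. The remaining claims follow from $\lambda_n\le\mu_n\asymp\mu_{n-1}$ and $v_n\to0$. ∎

**Theorem A.4 (Known bias).** *Let $\theta\in(0,1]$ be known.*

*(a) If $\sum_n\lambda_n^2n^{1-\theta}<\infty$, no estimator is consistent at two different values of $p$.*

*(b) Otherwise, at every $p$, estimator (5) converges almost surely to $p$ and has error $O_P(J_n^{-1/2})$. No estimator has error $o_P(J_n^{-1/2})$ on a set of $p$ of positive measure.*

*Proof.* We first show that the series diverges exactly when $J_n\to\infty$. This is immediate if $\theta=1$. For $\theta<1$ we have $\lambda_i^2/\mu_i\asymp\lambda_i^2i^{1-\theta}/A_i$, which settles the case of bounded $A_n$. If $A_n\to\infty$, both series diverge, since $A_i\ge1$ and
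$$A_n\le\Big(\sum_{i\le n}\frac{\lambda_ii^{-\theta}}{\sqrt{A_i}}\Big)^2\le\sum_{i\le n}\frac{\lambda_i^2i^{1-\theta}}{A_i}\cdot\sum_{i\ge1}i^{-1-\theta}.$$

Next, compare $p$ with another value $p'$. The log-odds difference $\Delta_i$ does not depend on $\theta$, and $h_i(1-h_i)\le v_i(1-v_i)/\theta$. Furthermore, $v_i'\ge(1-p')v_i$ and $1-v_i'\ge p'(1-v_i)$. Thus (7) gives
$$\chi_i\le\frac{(v_i-v_i')^2}{\theta v_i'(1-v_i')}\le\frac{(p-p')^2}{\theta p'(1-p')}\cdot\frac{\lambda_i^2}{v_i(1-v_i)}.\tag{8}$$

(a) The right side of (8) is almost surely summable. This follows from Lemma A.3 if $\sum_i\lambda_i=\infty$, and from $v_i(1-v_i)\ge pd\lambda_i$ otherwise. Apply Lemma A.2(a).

(b) Since $J_n\le\Lambda_n$, Lemma A.3 applies. We have
$$\hat p_n-p=-\frac{\sum_{i\le n}(\lambda_i/s_i)\xi_i}{\sum_{i\le n}\omega_i}.$$
The numerator is a martingale with predictable quadratic variation at most $\sum_{i\le n}\lambda_i^2/s_i\asymp J_n$. The denominator is at least $\theta$ times that sum. Facts (M1) and (M2) give both upper bounds. The lower bound follows from (8), Lemma A.3 and Lemma A.2(b) with $T_np=p+J_n^{-1/2}$. ∎

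**Lemma A.5 (Dissent cannot track the weights).** *Let $\theta<1$, $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$. For each fixed $\kappa>0$, $Q_n\to\infty$ almost surely.*

*Proof.* Let $\Gamma=\{\sup_nQ_n<\infty\}$. We first show that $s_n\asymp\lambda_n$ on $\Gamma$. Suppose that $\kappa b_n\ge4\lambda_n$. For $n\le i<2n$ we then have $b_i\ge b_n/2$ and $\lambda_i\le\kappa b_i/2$. Hence $g_i^2s_i\ge cb_n$, where $c>0$ depends only on $\kappa$. These $n$ terms sum to at least $cnb_n\ge c(1-\lambda_n)$, because $b_n>0$ forces $N_{n-1}\ge1$. On $\Gamma$, this can happen only finitely often.

Let $P'$ be the law of *independent* ratings with $h_i'=\psi\big(\min(1/2,(d+1/\kappa)\lambda_i)\big)$. For large $i$ we have $|h_i-h_i'|\le|g_i|s_i/(\kappa\theta)$ and $h_i'(1-h_i')\asymp\lambda_i$. On $\Gamma$, it follows that $\chi_i=O(g_i^2s_i)$ is summable. By Lemma A.1, it suffices to show that $P'(\Gamma)=0$.

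Under $P'$, the count $N_n$ has mean and variance of order $\Lambda_n$. In particular, $s_{n+1}=O(\Lambda_n/n)$. Set
$$X_n=\frac1{\Lambda_n}\Big(N_n-\frac{n\lambda_{n+1}}{\kappa(1-\lambda_{n+1})}\Big)^2$$
for all $n$ with $\lambda_{n+1}<1$. Then $X_n/n=O(g_{n+1}^2s_{n+1})$, so it suffices to show that $\sum_nX_n/n=\infty$ almost surely.

We argue as in Jeulin's lemma [5]. By the central limit theorem, $\limsup_nP'(X_n\le\epsilon)\le C\sqrt\epsilon$ for a constant $C$. Suppose that $E=\{\sum_nX_n/n\le K\}$ has positive probability. Choosing $\epsilon$ small gives $\liminf_n\mathbb E'[X_n\mathbf 1_E]>0$. Then $\mathbb E'[\mathbf 1_E\sum_nX_n/n]=\infty$, which contradicts the definition of $E$. ∎

**Theorem A.6 (Unknown bias).** *Let $\sum_n\lambda_n^2<\infty$. The estimator of Section 5.2 converges almost surely to $p$ at every $p\in(0,1)$ and $\theta\in(0,\infty)$ with $\sum_n\lambda_n^2n^{1-\min(\theta,1/\theta)}=\infty$.*

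*Proof.* The assumptions exclude $\theta=1$, so by symmetry let $\theta<1$. They also imply $\lambda_n\to0$ and $\Lambda_n\ge J_n\to\infty$. By Lemma A.3, $s_n\to0$ and $\bar p_n\to1$, so eventually the ratings are not exchanged.

Let $\vartheta$ be the true parameter, $\eta=\theta d$ and $\kappa=\kappa(\vartheta)$. Almost surely,
$$\sup_nD_n(\vartheta)<\infty,\qquad N_n=O(S_n),\qquad \sum_{i\le n}z_ig_i^2=O(Q_n),\qquad Q_n\to\infty.\tag{9}$$
The first three statements follow from (M1). The last follows from Lemma A.5 if $\kappa>0$, and from $Q_n\asymp J_n$ if $\kappa=0$. Fix a path with all these properties.

Each $D_n$ is continuous, and $D_n$ is non-decreasing in $n$. Hence the minimizers in (6) exist and stay in a compact subset of $(0,1)^2$. Every limit point $\vartheta'=(\theta',d')$ of them satisfies $\sup_nD_n(\vartheta')<\infty$. Suppose that $\vartheta'\ne\vartheta$, and let $\eta'=\theta'd'$.

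*Step 1: both candidates have the same $\kappa$.* We have $\xi_i(\vartheta')=z_i-\theta'v_i'-(1-\theta')z_iv_i'$, and $\sum_{i\le n}z_iv_i'\le\sum_{i\le n}z_is_i=o(S_n)$. The first sum in $D_n$, applied to both candidates, therefore gives
$$N_n=\theta B_n+\eta\Lambda_n+o(S_n)=\theta'B_n+\eta'\Lambda_n+o(S_n).$$
Since $S_n=B_n+\Lambda_n$ and $(\theta,\eta)\neq(\theta',\eta')$, the ratio $\Lambda_n/B_n$ must converge to some $\kappa^*\in[0,\infty]$. Consequently,
$$\frac{n(B_{n+1}-B_n)}{B_n}=(1-\lambda_{n+1})\frac{N_n}{B_n}\longrightarrow\gamma:=\theta+\eta\kappa^*=\theta'+\eta'\kappa^*.\tag{10}$$
Thus $\ln B_n/\ln n\to\gamma$. As $B_n\le n$, the limit $\kappa^*$ is finite. If $\kappa^*>0$, then $\beta=\gamma$. If $\kappa^*=0$, then $\beta\le\gamma=\theta=\theta'$. In both cases $\kappa(\vartheta)=\kappa(\vartheta')=\kappa^*$. Moreover, $\theta'-\theta=-\kappa(\eta'-\eta)$, and so $\eta'\ne\eta$.

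*Step 2: the second sum separates them.* By Step 1,
$$\xi_i(\vartheta)-\xi_i(\vartheta')=(\eta'-\eta)(1-z_i)g_is_i+(d'-d)z_i\lambda_i.$$
Both candidates use the same $g_i$ and $Q_n$. Multiplying by $g_i$ and summing gives
$$(\eta'-\eta)\Big(Q_n-\sum_{i\le n}z_ig_i^2s_i\Big)+(d'-d)\sum_{i\le n}z_ig_i\lambda_i=O(Q_n^{2/3}).$$
By (9) and $s_i\to0$, the first sum is $o(Q_n)$. By (9), Cauchy–Schwarz and $\sum_i\lambda_i^2<\infty$, the second is $O(\sqrt{Q_n})$. Dividing by $Q_n\to\infty$ yields $\eta'=\eta$, a contradiction. ∎

**Corollary A.7 (The main example).** *For the weights (1), a single estimator is consistent at all $p$ and all $\theta\ne1$. At $\theta=1$, even if this value is known, no estimator is consistent at two values of $p$. For $\lambda_n\equiv1$ and unknown $\theta\neq1$, no consistent estimator exists.*

*Proof.* For (1), $\sum_n\lambda_n^2n^a$ converges at $a=0$ and diverges for all $a>0$. Apply Theorems A.4 and A.6. For $\lambda_n\equiv1$, the law of the ratings depends only on $\theta d/p$. ∎

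**Proposition A.8 (Efficiency under unknown bias).** *Let $\lambda_n=n^{-\alpha}$ with $1/2<\alpha<1$, so that $\beta=1-\alpha$.*

*(a) One estimator that does not use $\theta$ has error $O_P(n^{-(\beta-\theta/2)})$ at all $p$ and all $\theta\in(\beta,2\beta)$.*

*(b) Among the pairs $(p,\theta)$ with $\theta<\beta/2$, an estimator that does not use $\theta$ has error $o_P(1/\sqrt{\ln n})$ only on a null set.*

*Proof.* (a) For $t\in[0,1]$, let
$$F_k(t)=\ln\frac{\sum_{i\le k}z_i(1-b_i-t\lambda_i)}{\sum_{i\le k}r_i(b_i+t\lambda_i)},\qquad \Phi=F_n-F_{\lfloor n/2\rfloor}.$$
Estimate $d$ by a minimizer $\hat d$ of $|\Phi|$, and arbitrarily if $\Phi$ is undefined.

By Lemma A.3, $B_k\asymp N_k\asymp k^\theta$, whereas $\Lambda_k\asymp k^\beta=o(k^\theta)$. By (M1) and $h_i\to0$, we have $\sum_{i\le k}z_i\lambda_i=o(\Lambda_k)$ and $\sum_{i\le k}z_ib_i=o(B_k)$. Hence $F_k'(t)\sim-\Lambda_k/B_k$ uniformly in $t$. Since $N_k\sim\theta B_k$, the identity in (10) gives $B_n/B_{\lfloor n/2\rfloor}\to2^\theta$. Therefore, uniformly in $t$,
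$$\Phi'(t)\sim(2^{\theta-\beta}-1)\Lambda_n/B_n\asymp n^{\beta-\theta}.$$
By (M2), $e^{F_k(d)}=\theta+\sum_{i\le k}\xi_i/\sum_{i\le k}r_iv_i=\theta+O_P(k^{-\theta/2})$. Thus $|\Phi(\hat d)-\Phi(d)|\le2|\Phi(d)|=O_P(n^{-\theta/2})$, which proves the claim.

(b) Use the coordinates $(\theta,\eta)$ with $\eta=\theta d$. Let $\epsilon_n=1/\sqrt{\ln n}$ and
$$(\theta',\eta')=T_n(\theta,\eta)=(\theta,\eta)+\epsilon_n(\theta-\beta,\eta).$$
Then $d'-d\asymp\epsilon_n$ and $\theta'v_i'-\theta v_i=\epsilon_n\eta g_is_i$, where $\kappa=(\beta-\theta)/\eta$. Since $\theta v_i\ge\eta s_i$ and $v_i\to0$, we get $\Delta_i=O(\epsilon_n(|g_i|+\lambda_i))$ uniformly in $i$. By (7), $\sum_{i\le n}\chi_i=O(\epsilon_n^2Q_n)$. By Lemma A.2(b), it remains to show that $Q_n=O_P(\ln n)$.

Lemma A.3 gives $s_n\asymp y_n\asymp n^{-\alpha}$, so $h_n=\theta y_{n-1}+\eta\lambda_n+O(n^{-2\alpha})$. As $\theta+\eta\kappa=\beta$, the difference $U_n=N_n-n^\beta/\kappa$ satisfies
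$$U_n=\Big(1+\frac\theta{n-1}\Big)U_{n-1}+(z_n-h_n)+O(n^{-2\alpha}).$$
Let $\pi_n=\prod_{i<n}(1+\theta/i)\asymp n^\theta$ and $M_n=\sum_{i\le n}(z_i-h_i)/\pi_i$. Then $U_n=\pi_n(M_n+O(1))$. Furthermore, $\lambda_{j+1}-\kappa b_{j+1}=-\kappa U_j/j+O(j^{-2\alpha})$. Using $2\theta<\beta$, we obtain
$$Q_n=O\Big(1+\sum_{j\le n}j^{2\theta-\beta-1}M_j^2\Big).$$
Remove from $M$ all increments with $h_i>Ki^{-\alpha}$. The resulting martingale has second moment $O(j^{\beta-2\theta})$ at time $j$, so the corresponding sum has expectation $O(\ln n)$. The probability that any increment is removed tends to zero as $K\to\infty$. ∎

**Theorem A.9 (The limit of selection).** *Equation (4) holds. A selection rule with a consistent estimator exists if and only if $\sup_nn\lambda_n=\infty$.*

*Proof.* *Lower bound.* Steps with $\theta_i=0$ are deterministic. At all other steps, the log-odds of $h_i$ has derivative $\lambda_i/v_i+\lambda_i/(1-v_i)$ in $d$. Under any rule, the Fisher information therefore satisfies
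$$I_n(p)=\mathbb E\sum_{i\le n}h_i(1-h_i)\Big(\frac{\lambda_i}{v_i}+\frac{\lambda_i}{1-v_i}\Big)^2\le2\,\mathbb E\sum_{i\le n}\Big(\frac{z_i\lambda_i^2}{v_i^2}+\frac{r_i\lambda_i^2}{(1-v_i)^2}\Big).$$
From $v_i\ge d\max(\lambda_i,y_{i-1})$ we get $\lambda_i/v_i\le d^{-1}\min(1,L_n/N_{i-1})$. Among the steps with $z_i=1$, each value of $N_{i-1}$ occurs at most once. Moreover,
$$\sum_{k\ge0}\min(1,L_n/k)^2\le1+2L_n\le3L_n.$$
Positive ratings are treated symmetrically, so $I_n(p)\le6L_n(p^{-2}+d^{-2})$.

For a smooth prior density $f$ that vanishes at $0$ and $1$, the van Trees inequality [4] bounds the Bayes mean squared error from below by $1/(\int I_nf+\int f'^2/f)$. For $f=30p^2(1-p)^2$, this is at least $1/(120L_n+40)\ge1/(160L_n)$. A consistent estimator, clipped to $[0,1]$, would have vanishing Bayes error. It thus cannot exist if $L_n$ is bounded.

*Upper bound.* Fix $m$, let $k=\lfloor m/2\rfloor$, and use $\theta_i=1$ on the block $k<i\le m$. Put $\ell=\sum_{k<i\le m}\lambda_i\ge m\lambda_m/2$. The estimator $\hat d=\ell^{-1}\sum_{k<i\le m}(z_i-b_i)$ has error $\ell^{-1}\sum_{k<i\le m}(z_i-v_i)$. On the block, $\mathbb E[y_i]\le\mathbb E[y_{i-1}]+\lambda_i/i$. Hence
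$$\mathbb E[(\hat d-d)^2]\le\frac{\mathbb E[N_m]}{\ell^2}\le\frac{m\,\mathbb E[y_k]+2\ell}{\ell^2}.$$
Choose $m\le n$ with $m\lambda_m=L_n$, and set $\theta_i=0$ for $i\le k$. Then $y_k=0$ and the bound is at most $4/L_n$.

If $n\lambda_n$ is unbounded, choose $m_0=1$ and $m_j$ with $m_j\lambda_{m_j}\ge2m_{j-1}$. Use $\theta_i=1$ on the resulting disjoint blocks and $\theta_i=0$ elsewhere. For block $j$ we have $\ell\ge m_{j-1}$ and $m_jy_k\le3m_{j-1}$. Its estimate has mean squared error at most $5/m_{j-1}\to0$, so reporting the last completed block is consistent. ∎

**Corollary A.10 (Learning requires an extreme display).** *Let $\sum_n\lambda_n^2<\infty$, and consider a selection rule with all $\theta_n>0$. If a consistent estimator exists, then $\liminf_n\bar p_n(1-\bar p_n)=0$ almost surely, at every $p$.*

*Proof.* Fix $p'\ne p$. On the complementary event $\Delta_i=O(\lambda_i)$, so $\sum_i\chi_i<\infty$ by (7). By Lemma A.2(a), this event has probability zero. ∎
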